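\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,sectsty}
\usepackage[margin=1in]{geometry}
\allsectionsfont{\centering\normalfont\scshape}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{alemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\ind}{\mathbb I}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\wto}{\overset{w}{\rightarrow}}
\newcommand{\dbl}{d_{\mathrm{BL}}}
\newcommand{\ex}[1]{\medskip\noindent\textsc{#1.}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large NECESSARY AND SUFFICIENT CONDITIONS FOR\\[3pt]
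BOOTSTRAPPING STOCHASTIC VOLATILITY}

\medskip Claude. Autonomous unpublished manuscript

\bigskip\textsc{Abstract}
\end{center}

\begin{quote}\small
Boswijk, Cavaliere, Georgiev and Rahbek (2021) proved that the wild bootstrap is valid conditionally on the volatility path if that path has a c\`adl\`ag weak limit and the errors satisfy a strong exogeneity condition. In this paper we replace their sufficient conditions by a criterion that is also necessary. The errors are vector martingale differences. The volatility state may react to the current error in any way, provided that earlier errors affect it only through its own past, and it need not have a limit. We prove that the bootstrap reproduces the conditional law of the partial sums, their quadratic variation and their stochastic integral if and only if two conditions hold: the state determines the quadratic variation asymptotically, and the errors have vanishing sample correlation with every sequence computed from the state. (For Rademacher multipliers, necessity presupposes that no single error dominates.) Validity of location, CUSUM, unit root and no-cointegration tests follows. For near-integrated GARCH the criterion is symmetry of the innovations, which confirms a conjecture of Boswijk et al. We also show that, under negative leverage of any strength in a one-factor diffusion, the left-tailed location test still controls size unconditionally.

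\medskip\noindent\textsc{Keywords}: Wild bootstrap; Conditional inference; Leverage; Stochastic volatility.

\medskip\noindent\textsc{JEL Classification}: C12, C32.
\end{quote}

\section{Introduction}

\textsc{In this paper} we determine when the wild bootstrap estimates the distribution of the partial sums of time series errors conditionally on their volatility. If volatility is random and persistent, a sample reveals only one of its possible paths. The conditional distribution is then the natural target of a resampling scheme.

The wild bootstrap was analyzed by Gon\c{c}alves and Kilian (2004) under stationary conditional heteroskedasticity, and by Cavaliere, Rahbek and Taylor (2010) in cointegrated systems with deterministic variance changes. Cavaliere and Taylor (2009) considered unit root tests under persistent random volatility of the kind studied by Nelson (1990) and Hansen (1995). Cavaliere and Georgiev (2020) gave a general theory of bootstrap laws that remain random in the limit. Kojevnikov (2026) gives high-level conditions for conditional consistency that do not require a limit law and do not refer to a particular data-generating process.

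The closest result is Theorem 1 of Boswijk, Cavaliere, Georgiev and Rahbek (2021), henceforth BCGR. It concerns scalar errors and rests on three restrictions. Volatility converges weakly to a positive c\`adl\`ag process. The errors remain martingale differences when all future volatility is known. Finally, each error is a function of the volatility path times a variable independent of that path. BCGR do not establish whether any of this is necessary. They conjecture that conditional validity fails for GARCH with asymmetric innovations of zero skewness, and they leave the multivariate case and leverage open.

Our Theorem \ref{th:main} dispenses with all three restrictions, holds in any dimension, includes the stochastic integral, and has a converse. Its key condition is a law of large numbers: the errors must have vanishing sample correlation with every sequence that can be computed from the volatility state. This is a condition on conditional second moments, yet it governs the whole conditional law. The theorem of BCGR follows as a special case (Corollary \ref{cor:bcgr}). If $\varepsilon_t=\sigma_tz_t$ and volatility is a function of past shocks $\eta_t$, with $(z_t,\eta_t)$ i.i.d., the criterion becomes
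\[
\max_t\sigma_t^2\Big/\sum_t\sigma_t^2\pto0
\qquad\text{and}\qquad E\{E(z_t|\eta_t)^2\}\to0
\]
(Theorem \ref{th:iid}). This settles the GARCH conjecture. Theorem \ref{th:side} shows that, for the location test, size control in one tail survives under diffusion leverage.

Several ideas in the proofs are borrowed. Studying a conditional law through two conditionally independent copies goes back to Hoeffding (1952). The way such copies keep their martingale property is taken from Yamada and Watanabe (1971), and the product form of the characteristic function from McLeish (1974). Our two conditions parallel those of Diaconis and Freedman (1984) for normality of random projections, which D\"umbgen and Del Conte-Zerial (2013) proved necessary. In their setting normality is produced by a random direction independent of the data. Here there is no such direction, and the martingale structure takes its place.

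\subsection*{Structure of the paper}

Section \ref{sec:setup} presents the model and the examples. Section \ref{sec:boot} defines the bootstrap and recalls the result of BCGR. Our results are in Section \ref{sec:valid}, and Section \ref{sec:concl} lists what remains open. The Appendix contains the proofs.

\subsection*{Notation}

All variables form triangular arrays, and the row index $n$ is mostly omitted. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\infty$ for its supremum over $[0,1]$, $\ind$ for an indicator and $\Phi$ for the $N(0,1)$ cdf. `Martingale difference sequence' is abbreviated to mds. A statement that an inverse is $O_p(1)$ includes its existence with probability tending to one. Conditional laws $\cL(\cdot|\cdot)$ are regular. We let $\dbl(\mu,\nu):=\sup_f|\int f\,d\mu-\int f\,d\nu|$, where $f$ ranges over 1-Lipschitz functions with values in $[-1,1]$. For processes the Lipschitz property refers to $\|\cdot\|_\infty$. Our sample processes are step functions on the grid $\{t/n\}$, so this raises no measurability problem.

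\section{Set-up and preliminaries}\label{sec:setup}

\subsection{Model and statistics of interest}

Let $\varepsilon_1,\dots,\varepsilon_n\in\mathbb R^d$ be the errors, or the scores, of a model for the conditional mean. For a scale $c_n>0$, usually $\sqrt n$, put $e_t:=\varepsilon_t/c_n$ and stack the $e_t$ in $e\in\mathbb R^{nd}$. For $u\in[0,1]$ define
\[
M_n(u):=\sum_{t\le nu}e_t,\qquad U_n(u):=\sum_{t\le nu}e_te_t',\qquad
I_n(u):=\sum_{s<t\le nu}e_se_t'.
\]
Under the null hypothesis, the following statistics are functionals of $Z_n:=(M_n,U_n,I_n)$.

\ex{Example 1 (location)} For $d=1$, a hypothesis on $\theta$ in $y_t=\theta+\varepsilon_t$ is tested by $S_n=M_n(1)$ or $T_n=S_n/s_n$, where $s_n^2=U_n(1)-M_n(1)^2/n$.

\ex{Example 2 (CUSUM)} Constancy of $\theta$ is tested by $CS_n=\max_t|M_n(t/n)-(t/n)M_n(1)|$ or $CT_n=CS_n/s_n$.

\ex{Example 3 (unit roots and cointegration)} Let $\Delta y_t=\Pi y_{t-1}+\varepsilon_t$, $y_0=0$, with null hypothesis $\Pi=0$. Put $G_n:=\int_0^1M_nM_n'\,du$. The Dickey--Fuller statistics ($d=1$) and the trace statistic for no cointegration (any $d$) are
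\begin{gather*}
R_n=I_n(1)/G_n,\qquad W_n=I_n(1)\{G_nU_n(1)-I_n(1)^2/n\}^{-1/2},\\
LR_n=-n\log\det\{\mathrm{Id}-n^{-1}U_n(1)^{-1}I_n(1)'G_n^{-1}I_n(1)\}.
\end{gather*}

\subsection{Stochastic volatility}

Let $h_0,\dots,h_n$ be the volatility state, on which we condition, and let $\xi_0,\dots,\xi_n$ collect all other variables. Both take values in Polish spaces. Put
\[
\cH_t:=\sigma(h_s:s\le t),\qquad \cH:=\cH_n,\qquad \cF_t:=\sigma(h_s,\xi_s:s\le t).
\]
The error $\varepsilon_t$ is $\cF_t$-measurable, and $c_n$ may be any positive $\cH_0$-measurable variable.

\begin{assumption}\label{as:mds}
$E(\|e_t\|^2|\cF_{t-1})<\infty$ and $E(e_t|\cF_{t-1})=0$ a.s., and $\sum_tE(\|e_t\|^2|\cF_{t-1})=O_p(1)$.
\end{assumption}

\begin{assumption}\label{as:aut}
For each $t\ge1$, $h_t$ is conditionally independent of $\cF_{t-1}$ given $\cH_{t-1}$.
\end{assumption}

Assumption \ref{as:aut} is Granger non-causality in the form of Florens and Mouchart (1982); see also Br\'emaud and Yor (1978). It holds whenever $h_t$ is Markov with respect to $\cF_t$. It does not restrict the dependence between $h_t$ and $\varepsilon_t$, and so it permits leverage. In the following examples, components of $h$ and $\xi$ that are not specified are constant.

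\ex{Example V.1 (exogenous volatility)} Let $\varepsilon_t=\sigma_tz_t$, where $z_t$ is an mds for $\cG_t:=\sigma(\sigma_1,\dots,\sigma_n,z_1,\dots,z_t)$. With $h_0=(\sigma_1,\dots,\sigma_n)$ and $\xi_t=z_t$, Assumption \ref{as:aut} is vacuous.

\ex{Example V.2 (volatility driven by i.i.d.\ shocks)} Let $d=1$ and $\varepsilon_t=\sigma_tz_t$. The pairs $(z_t,\eta_t)$ are i.i.d.\ and independent of $h_0$. Their law may depend on $n$, but the law of $z_t$ is fixed, with mean zero and variance one. The volatility $\sigma_t\ge0$ is an arbitrary function of $(n,t,h_0,\eta_1,\dots,\eta_{t-1})$. We suppose that $v_n:=\sum_t\sigma_t^2/c_n^2$ and $1/v_n$ are $O_p(1)$. Both assumptions hold with $\xi_t=z_t$ and $h_t=\eta_t$ for $1\le t<n$. This covers GARCH-type, autoregressive and jump volatility, with or without leverage.

\section{The wild bootstrap under stochastic volatility}\label{sec:boot}

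Let $w_1,w_2,\dots$ be i.i.d.\ scalars, independent of everything else, whose law is fixed and has mean zero and variance one. Put $e_t^*:=e_tw_t$, and build $Z_n^*=(M_n^*,U_n^*,I_n^*)$ and the bootstrap statistics from the $e_t^*$. In Example 2, demeaned errors take the place of the $e_t$. We write $P^*$, $E^*$ and $\cL^*$ for integration over the $w_t$ alone. The error of the bootstrap is
\[
\Delta_n:=\dbl\big(\cL(Z_n|\cH),\cL^*(Z_n^*)\big).
\]
Let $\Delta_n^\circ\le\Delta_n$ be the same distance with $I_n$ and $I_n^*$ omitted. A test based on $\tau_n$ is \emph{conditionally valid} if $p_n^*:=P^*(\tau_n^*\le\tau_n)$ satisfies $P(p_n^*\le\alpha|\cH)\pto\alpha$ for all $\alpha\in(0,1)$. This property passes to every sub-$\sigma$-field of $\cH$. In Examples 1--3 the scale $c_n$ cancels from $p_n^*$, so it need not be known.

BCGR take $d=1$, $c_n=\sqrt n$, $\varepsilon_t=\sigma_tz_t$ and $\cH=\cG_0$. Their assumptions are as follows.
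\begin{itemize}
\item[(S1)] $z_t$ is an mds with unit conditional variance for $\sigma(z_1,\dots,z_t,\sigma_1,\dots,\sigma_{t+1})$.
\item[(S2)] $(\sigma_{(\lfloor nu\rfloor+1)\wedge n},\,n^{-1/2}\sum_{t\le nu}z_t)\wto(\sigma(u),B_z(u))$ in the Skorokhod topology, where $B_z$ is a standard Brownian motion and $\inf_u\sigma(u)>0$ a.s.
\item[(S3)] $z_t$ is a $\cG_t$-mds and satisfies a Lindeberg condition given $\cG_0$. The variables $\psi_t^2:=E(z_t^2|\cG_{t-1})$ are $\cG_0$-measurable, and $(z_t/\psi_t)_{t\le n}$ is independent of $\cG_0$.
\end{itemize}
Let $M(u):=\int_0^u\sigma\,dB_z$ and $V(u):=\int_0^u\sigma^2ds$. Their Lemma 1, which we use, states that (S1) and (S2) imply
\begin{equation}\label{eq:lem1}
(M_n,U_n)\wto(M,V),\qquad \sup_u\Big|U_n(u)-n^{-1}\sum_{t\le nu}\sigma_t^2\Big|\pto0 .
\end{equation}
Their Theorem 1 states that under (S1)--(S3), for all bounded Skorokhod-continuous $f$ and $g$,
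\begin{equation}\label{eq:bcgr}
\big(E\{f(M_n,U_n)|\cG_0\},\,E^*g(M_n^*,U_n^*)\big)\wto
\big(E\{f(M,V)|\sigma\},\,E\{g(M,V)|\sigma\}\big).
\end{equation}

\section{Validity of the bootstrap}\label{sec:valid}

\subsection{The criterion}

The first condition concerns the quadratic variation, and the second concerns leverage.
\begin{itemize}
\item[(Q)] There are $\cH$-measurable step processes $V_n$ with $\|U_n-V_n\|_\infty\pto0$.
\item[(L)] $a'e\pto0$ for every sequence of $\cH$-measurable vectors $a\in\mathbb R^{nd}$ with $\|a\|\le1$.
\end{itemize}
We shall also refer to
\begin{itemize}
\item[(N)] $\max_t\|e_t\|\pto0$.
\end{itemize}
Condition (L) can be read off a single matrix. Let $\lambda_n$ be the largest eigenvalue of
\[
\Gamma_n:=E\Big(\frac{ee'}{1+\|e\|^2}\,\Big|\,\cH\Big),
\]
and let $\tilde e$ be a conditionally independent copy of $e$ given $\cH$.

\begin{lemma}\label{lem:L}
Under Assumption \ref{as:mds}, the statements (L), $\lambda_n\pto0$ and $e'\tilde e\pto0$ are equivalent. They imply $e'A\tilde e\pto0$ for all $\cH$-measurable matrices $A$ with uniformly bounded operator norm.
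\end{lemma}

\subsection{Main results}

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:mds} and \ref{as:aut} hold.
\begin{itemize}
\item[(i)] If (Q) and (L) hold, then $\Delta_n\pto0$ and (N) holds.
\item[(ii)] If $\Delta_n^\circ\pto0$, and either $P(|w_1|=1)<1$ or (N) holds, then (Q) and (L) hold.
\end{itemize}
In particular, for every multiplier law other than the Rademacher law,
\[
\Delta_n\pto0\quad\Longleftrightarrow\quad\text{(Q) and (L)}.
\]
\end{theorem}

Part (a) of the next corollary contains the theorem of BCGR and shows that only the mds property in (S3) is needed. Part (b) gives the exact condition for their conclusion.

\begin{corollary}\label{cor:bcgr}
Let (S1) and (S2) hold.
\begin{itemize}
\item[(a)] If $z_t$ is a $\cG_t$-mds, then \eqref{eq:bcgr} holds.
\item[(b)] Suppose that, for each $t<n$, $\sigma_{t+1}$ is conditionally independent of $(z_1,\dots,z_{t-1})$ given $(\sigma_1,\dots,\sigma_t)$. Then \eqref{eq:bcgr} holds if and only if $n^{-1}\sum_ta_tz_t\pto0$ for all $\cG_0$-measurable arrays $a_t$ with $n^{-1}\sum_ta_t^2\le1$.
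\end{itemize}
\end{corollary}

The tests are valid even when their statistics have no limit distribution.

\begin{corollary}\label{cor:tests}
Under Assumptions \ref{as:mds} and \ref{as:aut}, (Q) and (L), the following tests are conditionally valid:
\begin{itemize}
\item[(a)] $S_n$, $T_n$, $CS_n$ and $CT_n$, if $U_n(1)^{-1}=O_p(1)$;
\item[(b)] $R_n$ and $W_n$, if $(\int_0^1U_n\,du)^{-1}=O_p(1)$;
\item[(c)] $LR_n$, if $\{U_n(v)-U_n(u)\}^{-1}=O_p(1)$ for all fixed $u<v$.
\end{itemize}
\end{corollary}

\begin{remark}
The Rademacher exception is real. If $d=1$, the $|e_t|$ are $\cH$-measurable, and the signs are independent and fair given $\cH$, then Rademacher multipliers give $\Delta_n=0$ even when one error dominates.
\end{remark}

\begin{remark}\label{rem:delay}
Assumption \ref{as:aut} cannot be deleted. Let the $z_t$ be i.i.d.\ $N(0,1)$, with $\sigma_t=1$ for $t\le n/2$ and $\sigma_t=1+\ind\{\sum_{s\le n/2}z_s>0\}$ afterwards. Take $c_n=\sqrt n$ and $h_t=\sigma_{(t+1)\wedge n}$. Then (Q) holds, and so does (L), because $a$ can take only two values. Yet $\cH$ reveals the sign of $M_n(1/2)$, so $\Delta_n$ does not tend to zero.
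\end{remark}

\subsection{Examples revisited}

In Example V.2 put
\[
\varrho_n^2:=E\{E(z_1|\eta_1)^2\},\qquad
A_n:=\Big(\sum_t\sigma_t^2\Big)^{-1/2}\sum_{t<n}\sigma_tE(z_t|\eta_t).
\]

\begin{theorem}\label{th:iid}
In Example V.2:
\begin{itemize}
\item[(i)] (Q) and (L) hold if and only if $\max_t\sigma_t/c_n\pto0$ and $\varrho_n\to0$.
\item[(ii)] Let $\max_t\sigma_t/c_n\pto0$. The tests of Example 1 are conditionally valid if and only if $\varrho_n\to0$. If $\varrho_n^2\to\varrho^2<1$, then
\begin{equation}\label{eq:size}
P(p_n^*\le\alpha|\cH)=\Phi\bigg(\frac{\Phi^{-1}(\alpha)-A_n}{\sqrt{1-\varrho^2}}\bigg)+o_p(1).
\end{equation}
\end{itemize}
\end{theorem}

A random shift like $A_n$ appears in a regression example of Cavaliere and Georgiev (2020, Section 2). We now give four applications. The last three lie outside the theorem of BCGR.

\ex{GARCH} Let $\sigma_{t+1}^2=\omega_n+\alpha_n\sigma_t^2z_t^2+\beta_n\sigma_t^2$, with $\alpha_n>0$ and $\sigma_t>0$, and assume (S2). With $h_0=\sigma_1$ and $\eta_t=z_t^2$ we have $\cH=\cG_0$. Now $E(z_t|z_t^2)=0$ exactly when $z_t$ is symmetric. Hence symmetry is necessary and sufficient both for \eqref{eq:bcgr} and for conditional validity of the location test. Zero skewness is not enough, as BCGR conjectured for their DGP 2.

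\ex{Volatility without a limit} Let $(\sigma_t)$ be positive and independent of the i.i.d.\ sequence $(z_t)$. Take the whole path as $h_0$, and $c_n^2=\sum_t\sigma_t^2$. The criterion is $\max_t\sigma_t^2/\sum_t\sigma_t^2\pto0$, which holds whenever $\max_t|\log(\sigma_{t+1}/\sigma_t)|\pto0$. So the location and CUSUM tests are conditionally valid if $\log\sigma_t$ is a driftless Gaussian random walk with step size $n^{-\kappa}$, for any $\kappa>0$. Condition (S2) needs $\kappa\ge1/2$.

\ex{Jumps caused by crashes} Let volatility be driven by $\eta_t=\ind\{z_t\le k_n\}$, where $\pi_n:=P(z_t\le k_n)\to0$, and let $\max_t\sigma_t/c_n\pto0$. A jump reveals that the preceding error was negative, which violates (S3). By Cauchy--Schwarz, however, $\varrho_n^2\le E(z_1^2\eta_1)/(1-\pi_n)\to0$. Hence $\Delta_n\pto0$.

\ex{A slope under arbitrary leverage} Let $y_t=\beta x_t+\sigma_tz_t$, where $(\sigma_t,z_t)$ satisfies only (S1) and (S2). Let $(x_t)$ be stationary and independent of $(\sigma_t,z_t)$, with mean zero, variance one and finite fourth moment. Suppose that the autocovariances of $x_t$ and of $x_t^2$ tend to zero. The scores $\varepsilon_t=x_t\sigma_tz_t$ satisfy Assumptions \ref{as:mds} and \ref{as:aut} with $c_n=\sqrt n$, $h_0=\sigma_1$, $h_t=(z_t,\sigma_{t+1})$ and $\xi_0=(x_1,\dots,x_n)$. If $\gamma_j$ are the autocovariances of $x_t$, then for constants $b_t$ and any $k$,
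\[
\mathrm{Var}\Big(\sum_tb_tx_t\Big)\le(2k+1)\gamma_0\sum_tb_t^2+\sup_{j>k}|\gamma_j|\Big(\sum_t|b_t|\Big)^2 .
\]
Conditionally on $\cH$, the choice $b_t=a_t\sigma_tz_t/\sqrt n$ gives (L). The same bound for $x_t^2$ gives $U_n(u)-n^{-1}\sum_{t\le nu}\sigma_t^2z_t^2\pto0$ for each $u$. Monotonicity and \eqref{eq:lem1} then give (Q). Thus the score test for $\beta$ is valid conditionally on the volatility, whatever the leverage. When $x_t$ is autocorrelated, the scores are not an mds given $\cH$.

\subsection{Size under leverage}

When (L) fails, a different resampling scheme cannot in general restore the conclusion of Theorem \ref{th:main}.

\begin{remark}
In Example V.2 let $c_n=\sqrt n$ and $\log\sigma_t=n^{-1/2}\sum_{s<t}\eta_s$. Let $(z_t,\eta_t)$ be Gaussian with unit variances, correlation $\rho$, $0<|\rho|<1$, and $E\eta_t=\mu/\sqrt n$. Given $\cH$, $S_n$ is normal with mean
\[
\rho n^{-1/2}\sum_{t<n}\sigma_t\eta_t-\mu\rho\,n^{-1}\sum_{t<n}\sigma_t
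\]
and an $O_p(1)$ variance that does not involve $\mu$. The models with $\mu=0$ and $\mu=1$ are mutually contiguous. If an estimator of $\cL(S_n|\cH)$ were consistent under both, the distance between these two normal laws would tend to zero, which it does not. So no such estimator exists, even if the volatility is observed.
\end{remark}

Unconditionally, the wild bootstrap nevertheless remains safe in one tail.

\begin{theorem}\label{th:side}
Let (S1) and (S2) hold with $\sigma=\exp(X)$, where $X$ is a strong solution on $[0,1]$ of
\[
dX=\mu(X)\,du+\gamma(X)\,dB_z+\lambda(X)\,dB_\perp,\qquad X(0)=x_0\in\mathbb R .
\]
Here $B_\perp$ is a standard Brownian motion independent of $B_z$, and the coefficients are locally Lipschitz. If $\gamma\le0$, then the tests of Example 1 satisfy
\[
\limsup_{n\to\infty}P(p_n^*\le\alpha)\le\alpha,\qquad\alpha\in(0,1).
\]
If $\gamma\ge0$, the same holds for the right-tailed $p$-value $1-p_n^*$.
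\end{theorem}

The case $\gamma\le0$ includes the negatively skewed GARCH design (DGP 3) of BCGR. Starr and Woodroofe (1968) and Shin, Ramdas and Rinaldo (2019) used monotonicity of a stopping rule to sign the bias of a stopped sample mean. We use a monotonicity of that kind to order the whole law of the $t$-statistic.

\section{Conclusions}\label{sec:concl}

Under Assumptions \ref{as:mds} and \ref{as:aut}, conditional consistency of the wild bootstrap is decided by (Q) and (L). Neither convergence nor strict exogeneity of the volatility is required.

Three limitations remain. The converse in Theorem \ref{th:main} concerns the process $(M_n,U_n)$, and does not assert that every individual test fails when (L) does. If volatility responds to the errors with a delay, as in Remark \ref{rem:delay}, the state must be enlarged until Assumption \ref{as:aut} holds, and the converse then refers to the enlarged state. Finally, we do not know whether Theorem \ref{th:side} has an analogue for the CUSUM or unit root statistics.

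\appendix
\section{Proofs}
\numberwithin{equation}{section}

We use without comment that $X_n\pto0$ if and only if a conditional expectation of $|X_n|\wedge1$ tends to zero in probability.

\subsection{Auxiliary results}

Extend the probability space by a sequence $\tilde\xi$ that, given $\cH$, is an independent copy of $\xi$. For $X=f(h,\xi)$ write $\tilde X:=f(h,\tilde\xi)$. Then
\begin{equation}\label{eq:twin}
\cL(\tilde X|\cF_n)=\cL(X|\cH).
\end{equation}
Let $\cJ_t:=\sigma(h_s,\xi_s,\tilde\xi_s:s\le t)$.

\begin{alemma}\label{lem:twin}
Under Assumption \ref{as:aut}, $E(B|\cH)=E(B|\cH_t)$ for bounded $\cF_t$-measurable $B$, and $E(X|\cJ_t)=E(X|\cF_t)$ for $\cF_n$-measurable $X\ge0$. Hence an $\cF_t$-mds and its copy are both $\cJ_t$-mds, with unchanged conditional variances.
\end{alemma}

\begin{proof}
Backward iteration of Assumption \ref{as:aut} gives $E(H|\cF_t)=E(H|\cH_t)$ for bounded $\cH$-measurable $H$. So $\cH$ and $\cF_t$ are conditionally independent given $\cH_t$, which is the first claim. For bounded nonnegative $\cF_t$-measurable $A$ and $B$, \eqref{eq:twin} now gives
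\[
E(XA\tilde B)=E\{XA\,E(B|\cH_t)\}.
\]
The factor multiplying $X$ on the right is $\cF_t$-measurable. Both sides are therefore unchanged if $X$ is replaced by $E(X|\cF_t)$. The products $A\tilde B$ generate $\cJ_t$, so the second claim follows. The statement about the copy holds by symmetry.
\end{proof}

\begin{alemma}\label{lem:mart}
Let $g_t$ be an $\cA_t$-mds with $\Lambda:=\sum_tE(\|g_t\|^2|\cA_{t-1})=O_p(1)$.
\begin{itemize}
\item[(a)] $\sum_t\|g_t\|^2=O_p(1)$. For predictable scalars $b_t$ and positive $\epsilon,\delta,K$,
\[
P\Big(\max_t\Big\|\sum_{s\le t}b_sg_s\Big\|>\epsilon\Big)\le P(\max_t|b_t|>\delta)+P(\Lambda>K)+K\delta^2/\epsilon^2 .
\]
\item[(b)] Suppose that $\max_t\|g_t\|\pto0$. For $\kappa>0$ let $\bar g_t$ be $g_t\ind\{\|g_t\|\le\kappa\}$ minus its conditional mean given $\cA_{t-1}$. Then $\|\bar g_t\|\le2\kappa$ and $\sum_t\|g_t-\bar g_t\|\pto0$. Moreover, $\sum_ta_t'g_t\pto0$ for $\cA_0$-measurable $a$ with $\|a\|\le1$.
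\end{itemize}
\end{alemma}

\begin{proof}
(a) Multiply $g_t$ by the predictable indicator of $\sum_{s\le t}E(\|g_s\|^2|\cA_{s-1})\le K$, and $b_t$ by that of $|b_t|\le\delta$. Then apply the inequalities of Markov and Doob.

(b) Let $\pi_t:=P(\|g_t\|>\kappa|\cA_{t-1})$, and let $T$ be the first $t$ with $\|g_t\|>\kappa$. Since $E\sum_{t\le T\wedge n}\pi_t=P(T\le n)\to0$, we have $\sum_t\pi_t\pto0$. On $\{T>n\}$, the mds property and Cauchy--Schwarz give $\sum_t\|g_t-\bar g_t\|\le(\Lambda\sum_t\pi_t)^{1/2}$. The last claim holds because $E(\sum_ta_t'\bar g_t)^2\le4\kappa^2$ and $\kappa$ is arbitrary.
\end{proof}

The lemma applies to $e^*$ with $\cA_t=\cF_n\vee\sigma(w_1,\dots,w_t)$ and $\Lambda=\|e\|^2$. The next lemma is a known continuity theorem; compare Belyaev and Sj\"ostedt-de Luna (2000).

\begin{alemma}\label{lem:cf}
Let $Y_n,Y_n^*\in\mathbb R^k$ be $O_p(1)$. If $E\{\exp(i\theta'Y_n)|\cH\}-E^*\exp(i\theta'Y_n^*)\pto0$ for each $\theta$, then $\dbl(\cL(Y_n|\cH),\cL^*(Y_n^*))\pto0$.
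\end{alemma}

\begin{proof}
Convolving both laws with $N(0,s^2\mathrm{Id})$ changes the distance by at most $2s\sqrt k$. By Fourier inversion and dominated convergence, the uniform distance between the resulting densities tends to zero in mean. By tightness, so does the total variation distance. Let $s\to0$.
\end{proof}

\begin{alemma}\label{lem:boot}
Under Assumption \ref{as:mds} and (N), $\|U_n^*-U_n\|_\infty\pto0$ and $\max_t\|e_t^*\|\pto0$. For $\cF_n$-measurable scalars $\zeta_t$ with $\max_t|\zeta_t|\pto0$ and $\sum_t\zeta_t^2=O_p(1)$,
\begin{equation}\label{eq:bcf}
E^*\exp\Big(i\sum_t\zeta_tw_t\Big)=\exp\Big(-\tfrac12\sum_t\zeta_t^2\Big)+o_p(1).
\end{equation}
If also $d=1$ and $U_n(1)^{-1}=O_p(1)$, both tests of Example 1 have $p_n^*=\Phi(M_n(1)/\|e\|)+o_p(1)$.
\end{alemma}

\begin{proof}
Split $w_t^2-1$ into a centred part bounded by $C_\epsilon$ and a remainder with absolute mean at most $\epsilon$. By Doob's inequality,
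\[
E^*\|U_n^*-U_n\|_\infty\le2C_\epsilon\|e\|\max_t\|e_t\|+\epsilon\|e\|^2 .
\]
This proves the first claim, and comparing jumps proves the second. Relation \eqref{eq:bcf} follows from $\log E\exp(ixw_1)=-x^2/2+o(x^2)$. For the last claim, take $\zeta_t=\theta e_t/\|e\|$ and use Lemma \ref{lem:cf} and the continuity of $\Phi$.
\end{proof}

Call variables $X_{m,n}$ \emph{negligible} if $\lim_m\limsup_nP(|X_{m,n}|>\epsilon)=0$ for all $\epsilon>0$. Given times $0=t_0\le\dots\le t_J\le n$ and an array $g$, put
\[
B_j:=(t_{j-1},t_j],\quad Y_j(g):=\sum_{t\in B_j}g_t,\quad
\pi(t):=\max\{t_j:t_j\le t\},\quad D_t(g):=\sum_{\pi(t)<s\le t}g_s .
\]
The following blocks take the place of a limit for the volatility.

\begin{alemma}\label{lem:grid}
Let Assumptions \ref{as:mds} and \ref{as:aut}, (Q) and (N) hold. For each integer $m\ge1$ there are $(\cH_t)$-stopping times $t_0,\dots,t_J$, with $J=m^3$, such that for $g\in\{e,\tilde e,e^*\}$:
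\begin{itemize}
\item[(a)] $\ind\{t_J<n\}$ is negligible, and $\max_j\sum_{t\in B_j}\|g_t\|^2\le m^{-2}+o_p(1)$ for each $m$;
\item[(b)] $\max_j\|Y_j(g)\|$ and $\max_t\|D_t(g)\|$ are negligible;
\item[(c)] $\max_t\|\sum_{s\le t}D_{s-1}(g)f_s'\|$ is negligible if $f,g\in\{e,\tilde e\}$ or $f=g=e^*$.
\end{itemize}
\end{alemma}

\begin{proof}
Let $q_t:=\tr U_n(t/n)$, and let $\nu_t$ be the smallest median of $q_t$ given $\cH$. Then $\nu_0=0$ and $\nu_t$ is nondecreasing. By Lemma \ref{lem:twin}, $\nu_t$ can be taken $\cH_t$-measurable. On the event
\[
P\big(\max_t|q_t-\tr V_n(t/n)|>\epsilon\,\big|\,\cH\big)<1/2
\]
we have $\max_t|\nu_t-\tr V_n(t/n)|\le\epsilon$. By (Q) and Lemma \ref{lem:boot}, each of the three arrays therefore satisfies
\[
\max_t\Big|\sum_{s\le t}\|g_s\|^2-\nu_t\Big|\pto0,\qquad \max_t\|g_t\|\pto0 .
\]
Put $t_j:=\inf\{t:\nu_t\ge j/m^2\}\wedge n$. If $t_J<n$, then $\nu_n\ge m$. If $B_j$ is not empty, then $\nu_{t_j-1}-\nu_{t_{j-1}}\le m^{-2}$. This proves (a).

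Use the filtration $(\cJ_t)$ for $e$ and $\tilde e$, and the bootstrap filtration for $e^*$. The $t_j$ are stopping times for both. Replace $g$ by $\bar g$ from Lemma \ref{lem:mart}(b), with $\kappa=1/m$. Within each block, stop once the sum of the $\|\bar g_t\|^2$ exceeds $2m^{-2}$. By (a), no block is stopped, with probability tending to one. Each stopped block martingale has quadratic variation at most $6m^{-2}$. By Burkholder's inequality its maximum has fourth moment at most $Cm^{-4}$. A union bound over the $m^3$ blocks gives
\[
\limsup_nP\Big(\max_j\max_{t\in B_j}\Big\|\sum_{t_{j-1}<s\le t}g_s\Big\|>2\epsilon\Big)\le\frac{C}{m\epsilon^4}.
\]
With (a), this proves (b). Part (c) follows from (b) and Lemma \ref{lem:mart}(a), applied to each coordinate of the predictable vector $D_{s-1}(g)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:L}}

Put $y:=e/(1+\|e\|^2)^{1/2}$. Since $\|e\|=O_p(1)$, we may replace $e,\tilde e$ by $y,\tilde y$ in each statement. We have $E\{(a'y)^2|\cH\}=a'\Gamma_na\le\lambda_n$, with equality for a measurably chosen leading unit eigenvector. As $|a'y|\le1$, (L) is equivalent to $\lambda_n\pto0$. Since $\tr\Gamma_n\le1$,
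\[
E\{(y'A\tilde y)^2|\cH\}=\tr(\Gamma_nA\Gamma_nA')\le\|A\|_{\mathrm{op}}^2\lambda_n,
\qquad E\{(y'\tilde y)^2|\cH\}=\tr\Gamma_n^2\ge\lambda_n^2 .
\]
The remaining claims follow.\qed

\subsection{Proof of Theorem \ref{th:main}(i)}

\emph{Step 1: condition (N).} Let $T$ be the first index at which the increment of $\tr V_n(t/n)$ is largest. It is $\cH$-measurable, so (L) gives $e_T\pto0$. By (Q), $\max_t\|e_t\|^2\le\|e_T\|^2+o_p(1)$. Hence (N) holds and Lemma \ref{lem:grid} applies.

\medskip\noindent\emph{Step 2: the block sums.} Fix $m$ and $\theta_1,\dots,\theta_J\in\mathbb R^d$. Put $\zeta_t:=\theta_j'e_t$ for $t\in B_j$, and $\zeta_t:=0$ for $t>t_J$. The weights are bounded and $\cH_{t-1}$-measurable. So $\zeta_t$ is an $\cF_t$-mds covered by Lemma \ref{lem:mart}(b), and Lemma \ref{lem:L} gives $\sum_t\zeta_t\tilde\zeta_t\pto0$.

Take $\kappa=1$ and $K:=1+m^{-2}\sum_j\|\theta_j\|^2$, and set
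\[
x_t:=\bar\zeta_t\,\ind\Big\{\sum_{s<t}\bar\zeta_s^2\le K\Big\}.
\]
This is an $\cF_t$-mds with $\sum_tx_t^2\le K+4$. By Lemmas \ref{lem:mart}(b) and \ref{lem:grid}(a), $\sum_t|x_t-\zeta_t|\pto0$. Hence $\max_t|x_t|\pto0$ and $\sum_tx_t\tilde x_t\pto0$.

Let $\cE(x):=\prod_t(1+ix_t)$. Since $|\cE(x)|\le\exp(\frac12\sum_tx_t^2)$, the variables $\cE(x)$, $\cE(\tilde x)$ and $\cE(x-\tilde x)$ are bounded uniformly in $n$. All three have mean one. For the last of them, this is because $x_t-\tilde x_t$ is a $\cJ_t$-mds by Lemma \ref{lem:twin}. The expansion $\log(1+ir)=ir+r^2/2+O(|r|^3)$ gives
\begin{align}
\cE(x)&=\exp\Big(i\sum_t\zeta_t+\tfrac12\sum_t\zeta_t^2+o_p(1)\Big),\label{eq:mcl}\\
\cE(x)\overline{\cE(\tilde x)}&=\cE(x-\tilde x)\exp\Big(\sum_tx_t\tilde x_t+o_p(1)\Big)=\cE(x-\tilde x)+o_p(1).\notag
\end{align}
By conditional independence and bounded convergence,
\[
E\big|E\{\cE(x)|\cH\}-1\big|^2=E\big\{\cE(x)\overline{\cE(\tilde x)}\big\}-1\to0 .
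\]
By (Q), $\sum_t\zeta_t^2=\sum_j\theta_j'\{U_n(t_j/n)-U_n(t_{j-1}/n)\}\theta_j=v+o_p(1)$ for some $\cH$-measurable $v\ge0$. Thus \eqref{eq:mcl} and \eqref{eq:bcf} yield
\[
E\Big\{\exp\Big(i\sum_t\zeta_t\Big)\Big|\cH\Big\}=\exp(-v/2)+o_p(1)=E^*\exp\Big(i\sum_t\zeta_tw_t\Big)+o_p(1).
\]
The vectors $Y:=(Y_j(e))_{j\le J}$ and $Y^*:=(Y_j(e^*))_{j\le J}$ are $O_p(1)$ by Lemma \ref{lem:mart}(a). Lemma \ref{lem:cf} therefore gives, for each $m$,
\begin{equation}\label{eq:blocks}
\dbl\big(\cL(Y|\cH),\cL^*(Y^*)\big)\pto0 .
\end{equation}

\medskip\noindent\emph{Step 3: the processes.} With the argument $e$ omitted,
\begin{align*}
M_n(t/n)&=\sum_{j:\,t_j\le t}Y_j+D_t,\\
I_n(t/n)&=\sum_{k<j:\,t_j\le t}Y_kY_j'+M_n(\pi(t)/n)D_t'+\sum_{s\le t}D_{s-1}e_s' .
\end{align*}
The same identities hold for $e^*$. Let $\Psi(Y)$ be the process obtained from $Z_n$ by keeping only the first sum in each line and replacing $U_n$ by $V_n$. By (Q) and Lemmas \ref{lem:mart}(a), \ref{lem:boot} and \ref{lem:grid}, both $\|Z_n-\Psi(Y)\|_\infty$ and $\|Z_n^*-\Psi(Y^*)\|_\infty$ are negligible.

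The map $\Psi$ is determined by $\cH$. On a ball of radius $R$ it is Lipschitz, with a constant depending only on $m$, $d$ and $R$. So \eqref{eq:blocks} and tightness give $\dbl(\cL(\Psi(Y)|\cH),\cL^*(\Psi(Y^*)))\pto0$ for each $m$. Letting $n\to\infty$ and then $m\to\infty$ proves $\Delta_n\pto0$.\qed

\subsection{Proof of Theorem \ref{th:main}(ii)}

The distance $\Delta_n^\circ$ is a supremum over test functions, so the test function may depend on $\cF_n$. If $|f|\le1$ and $f$ has Lipschitz constant $\ell$, then \eqref{eq:twin} gives
\begin{equation}\label{eq:swap}
\big|E\{f(\tilde M_n,\tilde U_n)|\cF_n\}-E^*f(M_n^*,U_n^*)\big|\le(1+\ell)\Delta_n^\circ .
\end{equation}

\noindent\emph{Step 1: (N) holds if $P(|w_1|=1)<1$.} Put $q:=\tr U_n(1)$ and $q^*:=\tr U_n^*(1)=\sum_t\|e_t\|^2w_t^2$. On $\{q\le R\}$, Jensen's inequality gives
\[
0\le q-E^*(q^*\wedge K)=E^*(q^*-K)^+\le E(Rw_1^2-K)^+ ,
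\]
and the bound tends to zero as $K\to\infty$. Also, $E^*(q^*\wedge K)=E(q\wedge K|\cH)+o_p(1)$. Hence $q$ and $\tilde q$ are approximated arbitrarily well in probability by the same $\cH$-measurable variable, and $q-\tilde q\pto0$. By \eqref{eq:swap}, $E^*(|q^*-q|\wedge1)\pto0$. If $\varphi$ is the characteristic function of $w_1^2$, it follows that for each $\theta$
\[
\big|\varphi(\theta\max_t\|e_t\|^2)\big|\ge\prod_t\big|\varphi(\theta\|e_t\|^2)\big|=\big|E^*\exp\{i\theta(q^*-q)\}\big|\pto1 .
\]
As $w_1^2$ is not constant, $|\varphi|<1$ on some interval $(0,r_0]$. Taking $\theta=r_0/R$ shows that $\max_t\|e_t\|^2\,\ind\{q\le R\}\pto0$. Since $q=O_p(1)$, (N) follows.

\medskip\noindent\emph{Step 2: condition (Q).} By (N), Lemma \ref{lem:boot} and \eqref{eq:swap}, $\|\tilde U_n-U_n\|_\infty\pto0$. Let each entry of $V_n(u)$ be the smallest median, given $\cH$, of the corresponding entry of $U_n(u)$. By \eqref{eq:twin}, on the event $P(\|\tilde U_n-U_n\|_\infty>\epsilon|\cF_n)<1/2$ all entries of $V_n-U_n$ are bounded by $\epsilon$. This proves (Q).

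\medskip\noindent\emph{Step 3: condition (L).} Lemma \ref{lem:grid} now applies. Put $C_m:=\sum_jY_j(e)'Y_j(\tilde e)$. On $\{t_J=n\}$,
\[
C_m-e'\tilde e=\sum_tD_{t-1}(e)'\tilde e_t+\sum_tD_{t-1}(\tilde e)'e_t ,
\]
so $C_m-e'\tilde e$ is negligible. Given $\cF_n$, $C_m$ is a linear function of $\tilde M_n$ with Lipschitz constant $2\sum_j\|Y_j(e)\|$, which is $O_p(1)$ for fixed $m$. By \eqref{eq:swap},
\[
E(|C_m|\wedge1|\cF_n)\le E^*\Big|\sum_jY_j(e)'Y_j(e^*)\Big|+o_p(1)\le\|e\|\max_j\|Y_j(e)\|+o_p(1).
\]
The second inequality holds because the bootstrap sum has mean zero and variance $\sum_j\sum_{t\in B_j}(Y_j(e)'e_t)^2$. Thus $C_m$ is negligible too. Hence $e'\tilde e\pto0$, which is (L) by Lemma \ref{lem:L}.\qed

\subsection{Proof of Corollary \ref{cor:bcgr}}

By (S2), $\max_t\sigma_t$ and $1/\min_t\sigma_t$ are $O_p(1)$, and $\max_t|z_t|/\sqrt n\pto0$. So (N) holds, and (L) is equivalent to the condition on $z_t$ in (b). Condition (Q) is part of \eqref{eq:lem1}.

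In case (a), choose $h$ and $\xi$ as in Example V.1. Assumption \ref{as:mds} holds because $n^{-1}\sum_t\psi_t^2$ has mean one, and (L) holds by Lemma \ref{lem:mart}(b). In case (b), both assumptions hold with $\xi_t=z_t$ and $h_t=\sigma_{t+1}$ for $t<n$. By Theorem \ref{th:main}, it remains to show that \eqref{eq:bcgr} is equivalent to $\Delta_n^\circ\pto0$.

For continuous nondecreasing $v$ with $v(0)=0$, let $K_f(v):=Ef(W\circ v,v)$, where $W$ is a standard Brownian motion. Along any deterministic sequence of samples with $U_n\to v$ uniformly, the invariance principle for independent Lindeberg arrays and Lemma \ref{lem:boot} give $E^*f(M_n^*,U_n^*)\to K_f(v)$. By \eqref{eq:lem1} and the extended continuous mapping theorem,
\begin{equation}\label{eq:joint}
\big(M_n,U_n,E^*f(M_n^*,U_n^*),E^*g(M_n^*,U_n^*)\big)\wto\big(M,V,K_f(V),K_g(V)\big).
\end{equation}
In particular, both $(M_n,U_n)$ and $(M_n^*,U_n^*)$ converge weakly to continuous processes.

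Suppose that $\Delta_n^\circ\pto0$. Then
\begin{equation}\label{eq:diff}
E\{f(M_n,U_n)|\cG_0\}-E^*f(M_n^*,U_n^*)\pto0
\end{equation}
for bounded $f$ that are Lipschitz in the Skorokhod metric. By tightness this extends to all bounded continuous $f$. Multiply \eqref{eq:diff} by a bounded continuous function of the process $n^{-1}\sum_{t\le nu}\sigma_t^2$, take expectations, and use \eqref{eq:lem1} and \eqref{eq:joint}. This gives $K_f(V)=E\{f(M,V)|V\}$. Now $V$ and $\sigma$ generate the same $\sigma$-field, since $\sigma^2$ is the right derivative of $V$ and (S2) forces $\sigma(1)=\sigma(1-)$. So \eqref{eq:joint} and \eqref{eq:diff} give \eqref{eq:bcgr}.

Conversely, \eqref{eq:bcgr} with $f=g$ gives \eqref{eq:diff}. The averages of a path over $m$ equal subintervals are Skorokhod-continuous, so Lemma \ref{lem:cf} applies to the vectors of these averages. Replacing either process by the step function of its averages causes a negligible uniform error, because the limits are continuous. Hence $\Delta_n^\circ\pto0$.\qed

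\subsection{Proof of Corollary \ref{cor:tests}}

Demeaning in Example 2 changes $M_n^*$ and $U_n^*(1)^{1/2}$ by $O_p(n^{-1/2})$ and can be ignored. We shall prove two facts for \emph{Gaussian} multipliers.
\begin{itemize}
\item[(F1)] In cases (b) and (c), $(G_n^*)^{-1}=O_p(1)$.
\item[(F2)] Each bootstrap statistic equals $\chi+o_p(1)$, where $\sup_xP^*(|\chi-x|\le1/m)$ is negligible.
\end{itemize}
These facts suffice. By Theorem \ref{th:main}, applied to the given multipliers and to Gaussian ones, $\cL(Z_n|\cH)$ and the two bootstrap laws are within $o_p(1)$ of each other. So (F1) holds for all three processes. Each statistic is Lipschitz in $Z_n$, uniformly in large $n$, on sets where $\|Z_n\|_\infty$ and the relevant inverses of $U_n(1)$ and $G_n$ are bounded. The three laws of the statistic are therefore within $o_p(1)$ in $\dbl$. By (F2), their cdfs are uniformly within $o_p(1)$, and their largest atoms are $o_p(1)$. If $F_n$ is the cdf of $\tau_n$ given $\cH$, then $p_n^*=F_n(\tau_n)+o_p(1)$. Conditional validity follows by the probability integral transform.

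To prove (F1) and (F2), we may assume that $\|e\|^2$ and the finitely many inverses used below are bounded by a constant $K$, and that $\max_t\|e_t\|$ is as small as we wish. Positive constants $c,C$ depend only on $K$ and $d$. We form $\chi$ by dropping the terms of order $1/n$ and replacing $U_n^*$ by $U_n$.

\medskip\noindent\emph{Case (a).} For the location test, $M_n^*(1)$ is $N(0,\|e\|^2)$ under $P^*$, which gives (F2). Let $F$ be the $P^*$-cdf of $CS_n^*$. With $q_t:=U_n(t/n)$, the variance of $M_n^*(t/n)-(t/n)M_n^*(1)$ is at least $q_t(q_n-q_t)/q_n$. Choosing $t$ with $q_t/q_n\in[1/3,2/3]$ shows that $F(x)\le Cx$. Embedding $M_n^*$ in a Brownian motion $W$ shows that $F(x)\ge F_0(x):=P(2\sup_{s\le K}|W(s)|\le x)>0$ for $x>0$. As $CS_n^*$ is a convex function of the Gaussian vector $w$, $F$ is log-concave by Pr\'ekopa's theorem. Hence, for $x\ge2\delta>0$ and $r>0$,
\[
F(x+r)-F(x)\le\log F(x+r)-\log F(x)\le r\,|\log F_0(\delta)|/\delta .
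\]
Together with $F(x)\le Cx$, this gives a modulus of continuity for $F$ that depends only on $K$.

\medskip\noindent\emph{Cases (b) and (c).} Let $s\sim N(0,1)$. As $r\to0$, $P(|p(s)|\le r)\to0$ uniformly over polynomials $p$ of bounded degree that have a coefficient of modulus at least $c$. This follows by dividing $p$ by its largest coefficient and using compactness.

For a data-dependent unit vector $a\in\mathbb R^n$, write $w=sa+w^\perp$ with $s=a'w$, and condition on $w^\perp$. Then $G_n^*$ and $I_n^*(1)$ are quadratic polynomials in $s$. Their leading coefficients $G[a]$ and $I[a]$ are their values at $w=a$. If $M[a]$ denotes $M_n^*$ at $w=a$, then
\[
\|G[a]\|\le K,\qquad 2\tr I[a]=\|M[a](1)\|^2-\sum_ta_t^2\|e_t\|^2 .
\]
We choose $a$ so that $G[a]\ge c\,\mathrm{Id}$ and $\tr I[a]\ge c$.

In case (b), take $a=e/\|e\|$. Then $M[a]=U_n/\|e\|$ and $G[a]\ge(\int U_n\,du)^2/\|e\|^2$, so both bounds hold. In case (c), split $(0,1]$ into $2d$ equal intervals. Let $\Omega_k$ be the increment of $U_n$ over the $(2k-1)$th, and let $\iota_k$ be the $k$th unit vector of $\mathbb R^d$. Put $a_t=e_t'\Omega_k^{-1}\iota_k$ for $t/n$ in that interval, and $a_t=0$ on the even intervals. Then $\|a\|^2\le dK$, and $M[a]=\iota_1+\dots+\iota_k$ on the $2k$th interval. Normalizing $a$ gives both bounds.

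The polynomial $\det G_n^*$ has leading coefficient $\det G[a]\ge c$, which proves (F1). For the trace statistic, $\chi=\tr\{U_n(1)^{-1}I_n^*(1)'(G_n^*)^{-1}I_n^*(1)\}$. For every $x$, $(\chi-x)\det G_n^*$ is a polynomial of degree $2d+2$ with leading coefficient
\[
\det G[a]\,\tr\{U_n(1)^{-1}I[a]'G[a]^{-1}I[a]\}\ge c .
\]
Since $\det G_n^*=O_p(1)$, (F2) follows. For $d=1$ this $\chi$ is the square of the leading term of $W_n^*$, which is $O_p(1)$. So (F2) holds for $W_n^*$ as well.

Finally, $2I_n^*(1)=M_n^*(1)^2-U_n^*(1)$ and $M_n^*(1)=s\|e\|$ in case (b). For $R_n^*$ we may therefore take $\chi=\|e\|^2(s^2-1)/(2G_n^*)$. The constant and leading coefficients of $G_n^*$ are nonnegative. Whatever the sign of $x$, the polynomial $\|e\|^2(s^2-1)-2xG_n^*$ thus has a coefficient of modulus at least $\|e\|^2\ge1/K$. This gives (F2).\qed

\subsection{Proof of Theorem \ref{th:iid}}

Put $b_t:=\sigma_t/c_n$. The event that $t$ is the first index with $b_t>\epsilon$ is independent of $z_t$. Hence
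\[
P(\max_t|e_t|>\epsilon/2)\ge P(\max_tb_t>\epsilon)\,P(|z_1|>1/2).
\]
By Theorem \ref{th:main}(i), (Q) and (L) therefore imply $\max_tb_t\pto0$. We assume this from now on.

If $X_t=f_n(z_t,\eta_t)$ is uniformly integrable over $n$, then
\begin{equation}\label{eq:lln}
\max_t\Big|\sum_{s\le t}b_s^2(X_s-EX_s)\Big|\pto0 .
\end{equation}
To see this, truncate $X_s$ at $K$ and centre. The bounded part is handled by Lemma \ref{lem:mart}(a) with weights $b_s$. The absolute sum of the remainders, over indices $t$ with $\sum_{s\le t}b_s^2\le R$, has mean at most $2R\,E(|X_1|\ind\{|X_1|>K\})$.

Put $m_t:=E(z_t|\eta_t)$ and $r_t:=z_t-m_t$. The variables $z_t^2$, $m_t^2$, $r_t^2$ and $E(r_t^2|\eta_t)$ are uniformly integrable, because the law of $z_t$ is fixed. By \eqref{eq:lln}, (Q) holds with $V_n(u)=\sum_{t\le nu}b_t^2$, and uniformly in $u$
\[
\sum_{t\le nu}b_t^2m_t^2=\varrho_n^2V_n(u)+o_p(1),\qquad
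\sum_{t\le nu}b_t^2r_t^2=(1-\varrho_n^2)V_n(u)+o_p(1).
\]
The largest terms of these sums are thus $o_p(1)$, and we may discard the index $t=n$.

The vector $(b_tm_t)_{t<n}$ is $\cH$-measurable. Given $\cH$, the $b_tr_t$ are independent and centred, and their variances sum to $O_p(1)$ by \eqref{eq:lln}. By Lemma \ref{lem:mart}(b), with $\cA_t=\cH\vee\sigma(z_1,\dots,z_t)$, the array $(b_tr_t)$ satisfies (L). So $e$ satisfies (L) if and only if $\sum_tb_t^2m_t^2\pto0$, that is, if and only if $\varrho_n\to0$. This proves (i).

Now let $\varrho_n^2\to\varrho^2$. Theorem \ref{th:main}(i) applies to $(b_tr_t)$, with all of $\cH$ revealed at time zero. With \eqref{eq:bcf}, it shows that the law of $v_n^{-1/2}\sum_tb_tr_t$ given $\cH$ tends to $N(0,1-\varrho^2)$ in probability. By Lemma \ref{lem:boot},
\[
p_n^*=\Phi\Big(A_n+v_n^{-1/2}\sum_tb_tr_t\Big)+o_p(1).
\]
This gives \eqref{eq:size} for $\varrho^2<1$. If $0<\varrho^2<1$, conditional validity would require $A_n\pto(1-\sqrt{1-\varrho^2})\Phi^{-1}(\alpha)$ for every $\alpha$, which is impossible. If $\varrho^2=1$, then $p_n^*$ is within $o_p(1)$ of an $\cH$-measurable variable, and validity again fails. By passing to subsequences, validity requires $\varrho_n\to0$. The converse follows from (i) and Corollary \ref{cor:tests}.\qed

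\subsection{Proof of Theorem \ref{th:side}}

By \eqref{eq:lem1} and Lemma \ref{lem:boot}, $p_n^*\wto\Phi(T)$, where $T:=M(1)/V(1)^{1/2}$. It suffices to prove $P(T\le x)\le\Phi(x)$ for all $x$ when $\gamma\le0$. The other case follows by changing the sign of $B_z$.

Compose $\mu$, $\gamma$, $\lambda$ and $s(x):=\exp(x)$ with the projection on $[-K,K]$. This changes $T$ only on an event whose probability tends to zero as $K\to\infty$. We may therefore take all four functions bounded and Lipschitz, with $s$ nondecreasing and bounded away from zero, and extend the processes to $[0,\infty)$.

\medskip\noindent\emph{Step 1: monotonicity.} By L\'evy's characterization, $W:=M\circ V^{-1}$ and $W_\perp:=(\int_0^\cdot\sigma\,dB_\perp)\circ V^{-1}$ are independent standard Brownian motions. The process $Y:=X\circ V^{-1}$ solves
\[
dY=(\mu/s^2)(Y)\,dv+(\gamma/s)(Y)\,dW+(\lambda/s)(Y)\,dW_\perp .
\]
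The coefficients are Lipschitz, so $Y$ is an adapted functional of $(W,W_\perp)$. For $v>0$,
\[
\ind\{V(1)>v\}=\ind\Big\{\int_0^vs(Y(r))^{-2}dr<1\Big\}=:H_v(W,W_\perp),
\]
and $H_v$ depends only on the paths on $[0,v]$.

Let $c>0$ and $\mathrm{id}(r):=r$. By Girsanov's theorem, evaluating the solution functional at $(W+c\,\mathrm{id},W_\perp)$ gives the solution $Y^c$ of the same equation with the extra drift $c\gamma/s\le0$. The difference $Y-Y^c$ starts at zero and solves a linear equation with bounded coefficients and a nonnegative forcing term. By variation of constants, $Y^c\le Y$. Hence $H_v(W+c\,\mathrm{id},W_\perp)\le H_v(W,W_\perp)$ a.s.

The bridge $W^0:=W-W(v)\,\mathrm{id}/v$ on $[0,v]$ is independent of $W(v)$. So
\[
k(y):=EH_v(W^0+y\,\mathrm{id}/v,W_\perp)
\]
is a version of $P(V(1)>v|W(v)=y)$. The preceding inequality and Fubini's theorem show that $k(y')\le k(y)$ for almost all pairs $y<y'$.

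\medskip\noindent\emph{Step 2: comparison of two times.} Fix $x$ and put $N(v):=\ind\{W(v)\le x\sqrt v\}$. For $0<v<v'$, the Markov property gives
\[
E\big[\{N(v')-N(v)\}\ind\{V(1)>v\}\big]=E\{g(W(v))\,k(W(v))\},
\]
where
\[
g(y):=\Phi\bigg(\frac{x\sqrt{v'}-y}{\sqrt{v'-v}}\bigg)-\ind\{y\le x\sqrt v\}.
\]
The function $g$ is negative up to $x\sqrt v$ and positive afterwards, and $Eg(W(v))=\Phi(x)-\Phi(x)=0$. By Step 1 there is a constant $k_0$ with $g\cdot(k-k_0)\le0$ almost everywhere. The displayed expectation is therefore nonpositive.

\medskip\noindent\emph{Step 3: telescoping.} For $\delta>0$ let $V_\delta:=\delta\lceil V(1)/\delta\rceil$, which is bounded. Then
\[
N(V_\delta)=N(\delta)+\sum_{j\ge1}\{N((j+1)\delta)-N(j\delta)\}\ind\{V(1)>j\delta\}.
\]
Step 2 gives $EN(V_\delta)\le\Phi(x)$. As $\delta\to0$, $W(V_\delta)/V_\delta^{1/2}\to T$ a.s. Hence $P(T<x)\le\Phi(x)$ for all $x$, and continuity of $\Phi$ completes the proof.\qed

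\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Belyaev, Y.\ and S.\ Sj\"ostedt-de Luna (2000), ``Weakly Approaching Sequences of Random Distributions'', \emph{Journal of Applied Probability} 37, 807--822.

Boswijk, H.\ P., G.\ Cavaliere, I.\ Georgiev and A.\ Rahbek (2021), ``Bootstrapping Non-Stationary Stochastic Volatility'', \emph{Journal of Econometrics} 224, 161--180.

Br\'emaud, P.\ and M.\ Yor (1978), ``Changes of Filtrations and of Probability Measures'', \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 45, 269--295.

Cavaliere, G.\ and I.\ Georgiev (2020), ``Inference Under Random Limit Bootstrap Measures'', \emph{Econometrica} 88, 2547--2574.

Cavaliere, G., A.\ Rahbek and A.\ M.\ R.\ Taylor (2010), ``Testing for Co-Integration in Vector Autoregressions with Non-Stationary Volatility'', \emph{Journal of Econometrics} 158, 7--24.

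Cavaliere, G.\ and A.\ M.\ R.\ Taylor (2009), ``Heteroskedastic Time Series with a Unit Root'', \emph{Econometric Theory} 25, 1228--1276.

Diaconis, P.\ and D.\ Freedman (1984), ``Asymptotics of Graphical Projection Pursuit'', \emph{Annals of Statistics} 12, 793--815.

D\"umbgen, L.\ and P.\ Del Conte-Zerial (2013), ``On Low-Dimensional Projections of High-Dimensional Distributions'', \emph{IMS Collections} 9, 91--104; arXiv:1107.0417.

Florens, J.-P.\ and M.\ Mouchart (1982), ``A Note on Noncausality'', \emph{Econometrica} 50, 583--591.

Gon\c{c}alves, S.\ and L.\ Kilian (2004), ``Bootstrapping Autoregressions with Conditional Heteroskedasticity of Unknown Form'', \emph{Journal of Econometrics} 123, 89--120.

Hansen, B.\ E.\ (1995), ``Regression with Nonstationary Volatility'', \emph{Econometrica} 63, 1113--1132.

Hoeffding, W.\ (1952), ``The Large-Sample Power of Tests Based on Permutations of Observations'', \emph{Annals of Mathematical Statistics} 23, 169--192.

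Kojevnikov, D.\ (2026), ``On the Conditional Consistency of the Bootstrap'', arXiv:2611.02243.

McLeish, D.\ L.\ (1974), ``Dependent Central Limit Theorems and Invariance Principles'', \emph{Annals of Probability} 2, 620--628.

Nelson, D.\ B.\ (1990), ``ARCH Models as Diffusion Approximations'', \emph{Journal of Econometrics} 45, 7--38.

Shin, J., A.\ Ramdas and A.\ Rinaldo (2019), ``Are Sample Means in Multi-Armed Bandits Positively or Negatively Biased?'', \emph{Advances in Neural Information Processing Systems} 32.

Starr, N.\ and M.\ B.\ Woodroofe (1968), ``Remarks on a Stopping Time'', \emph{Proceedings of the National Academy of Sciences} 61, 1215--1218.

Yamada, T.\ and S.\ Watanabe (1971), ``On the Uniqueness of Solutions of Stochastic Differential Equations'', \emph{Journal of Mathematics of Kyoto University} 11, 155--167.

\endgroup
\end{document}
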